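# Stable matchings from the lecturers' side in the Student-Project Allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Student-Project Allocation problem with strict lecturer preferences over students (SPA-S). Ordered by the students' preferences, its stable matchings form a distributive lattice. We ask which orders the lecturers can induce on this set, when they compare sets of students position by position as proposed by Abraham, Irving and Manlove. We characterise all profiles that arise. Each lecturer's preference is the unanimity order of finitely many positive weightings of a set of rotations, one of which is lexicographic, and each rotation belongs to the sets of at least two lecturers. There is no other restriction. In particular, lecturer dominance need not be the reverse of student dominance, contrary to a recent claim, and every finite bounded poset occurs as an interval of it in some instance. We also show that a lecturer who ranks $n$ students, supervises $g$ and offers $q$ projects has at most $\binom{n-g+m}{m}$ different sets of students across all stable matchings, where $m=\min(q,g)$, and that this bound is sharp. With two lecturers and $n$ students, the maximum number of stable matchings is exactly $\binom{n}{\lfloor n/2\rfloor}$.

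## 1. Introduction

In the Stable Marriage problem (SM) and the Hospital Residents problem (HR) of Gale and Shapley [13], the two sides have opposite interests. All residents weakly prefer a stable matching $M$ to a stable matching $M'$ exactly when all hospitals weakly prefer $M'$ to $M$ [14, 19]. Moreover, Roth and Sotomayor [22] proved that a hospital can compare any two of its stable sets of residents, so these sets form a chain.

In the Student-Project Allocation problem with lecturer preferences over students (SPA-S), students rank projects and lecturers rank students. A lecturer may offer several projects, and both projects and lecturers have capacities. Abraham, Irving and Manlove [1] let a lecturer compare two sets of students position by position, and proved that student-optimal and lecturer-optimal stable matchings exist. Ayegba, Olaosebikan and Manlove [3] showed that the stable matchings form a distributive lattice under student dominance. They also defined a dominance relation for the lecturers.

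The two sides of SPA-S care about different things. A student cares about her project, while a lecturer cares about whom they supervise, regardless of the project. This suggests the question that we answer here: *what can the set of stable matchings look like from the lecturers' side?*

### 1.1. Related work

The corresponding question for the students is settled. Blair [7] proved that every finite distributive lattice arises in SM, and Irving and Leather [15] gave an efficient construction. Cheng and Rosenbaum [9] obtained such results for restricted preferences, and En and Faenza [11] realised all finite lattices using more general choice functions. These theorems prescribe one order on the stable matchings. We prescribe the lattice together with the order of every lecturer.

SPA-S fits the frameworks of Alkan [2] and Fleiner [12], and its rotations are studied in [4] and, for general choice functions, in [17]. The order used in choice-function models, due to Blair [8], would have a lecturer choose among student–project *pairs*. It differs from the comparison of sets of students in [1, 3]. For general substitutable preferences, examples are known in which the firms' common preferences do not give a lattice [20]. We know of no earlier characterisation of the orders that arise in SPA-S.

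Knuth [19] asked for the maximum number of stable matchings in an SM instance of size $n$. Its exponential base lies between about $2.28$ [14, 15] and a constant below $3$ [18]. Instances with few distinct preference lists were studied in [5, 9], for sampling and counting. The chain structure of hospitals' assignments has recently been used for nonlinear optimisation by Csáji and Sun [10] and by Sheng and Yokoi [23].

### 1.2. Our contributions

Our main result, Theorem 4.4, characterises the profiles of lecturer preferences over stable matchings, for every lattice and every number of lecturers. It yields a characterisation of lecturer dominance (Corollary 4.5). Already with two lecturers, this order can contain any given finite bounded poset as an interval, so it need not be a lattice (Corollary 4.6).

Theorem 5.3 gives the sharp bound on the number of sets of students that one lecturer can receive. For a lecturer with one project it reduces to the bound implied by the Roth–Sotomayor theorem. The extremal instances also answer Knuth's question exactly for two lecturers, and for SM when the women have at most two distinct lists (Corollary 5.4).

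The chain structure of HR does survive for the students on a single project, and for the vector of a lecturer's project sizes. Hence sums of arbitrary polynomial-time computable costs of these objects can be minimised in polynomial time (Theorem 6.1). In contrast, it is NP-hard to move to a stable matching that benefits as many students as possible while every lecturer weakly gains (Theorem 6.2).

These results correct two statements of [3]: the example in Section 2.3 contradicts Lemma 3.2 and one direction of Corollary 3.1 of that paper. The lattice theorem of [3] is true. Since its proof there uses that lemma, we include a short independent proof by the methods of [2, 12].

### 1.3. Structure of the paper

Section 2 fixes the definitions, and Section 3 collects the structural facts that we need. The characterisation is proved in Section 4 and the extremal results in Section 5. Section 6 gives the algorithmic consequences, and Section 7 lists open problems.

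## 2. Preliminary Definitions

We recall the model in Section 2.1 and the preferences over matchings in Section 2.2, following [1, 3]. Section 2.3 gives an example.

### 2.1. The Student-Project Allocation model

An instance has finite sets of students, projects and lecturers. Each student strictly ranks her *acceptable* projects. Each project $p$ is offered by one lecturer and has a positive integer capacity $c_p$. Each lecturer $l$ offers a non-empty set $P_l$ of projects and strictly ranks the students who accept at least one of them. The lecturer has an integer capacity $d_l$ with $\max_{p\in P_l}c_p\le d_l\le\sum_{p\in P_l}c_p$.

An *assignment* $M$ gives each student $s$ at most one acceptable project $M(s)$. We view it as a set of pairs. The *team* $M(p)$ is the set of students on $p$. The *group* $M(l)$ is the union of the teams of the projects in $P_l$, and the *load vector* of $l$ is $(|M(p)|)_{p\in P_l}$. A *matching* is an assignment that respects all capacities. A project or lecturer is *full* if its capacity is reached, and *undersubscribed* otherwise.

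A student $s$ *desires* an acceptable project $p$ if she is unassigned or prefers $p$ to $M(s)$. A matching $M$ is *stable* if, whenever $s$ desires a project $p\in P_l$, at least one of the following holds:

- **(B1)** $p$ is full, and $l$ prefers every student in $M(p)$ to $s$;
- **(B2)** $l$ is full, and $l$ prefers every student in $M(l)$ to $s$.

This is the negation of the blocking conditions of [1, 3]. Note that (B2) requires $s\notin M(l)$, and that under either condition $l$ prefers every student in $M(p)$ to $s$.

The set $\mathcal M$ of stable matchings is non-empty, and each lecturer's group has the same size in all its members [1].

### 2.2. Preferences over matchings

We treat being unassigned as a student's worst outcome, and write $M\preceq M'$ if every student weakly prefers $M$ to $M'$. The assignment $M\wedge M'$ gives each student the better of her two outcomes, and $M\vee M'$ gives her the worse.

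For $M,M'\in\mathcal M$ with $M(l)\ne M'(l)$, sort the sets $M(l)\setminus M'(l)$ and $M'(l)\setminus M(l)$ by the list of $l$. Lecturer $l$ *prefers* $M'$ to $M$ if the second sequence is better in every position. We write $M\sqsubseteq_l M'$ if $l$ prefers $M'$ or $M(l)=M'(l)$.

Let $N_{l,t}(M)$ be the number of members of $M(l)$ among the first $t$ students on the list of $l$. Students common to both groups cancel, so

$$M\sqsubseteq_l M'\iff N_{l,t}(M)\le N_{l,t}(M')\ \text{ for all } t. \tag{1}$$

We write $M\sqsubseteq M'$ if $M\sqsubseteq_l M'$ for every $l$, and call $\sqsubseteq$ *lecturer dominance*. With this orientation, the two sides have opposite interests exactly when $\sqsubseteq$ equals $\preceq$.

### 2.3. Example

In Figure 1, each project has capacity 1 and each lecturer has capacity 2.

| Students' preferences | Lecturers' preferences | Offers |
|---|---|---|
| $s_1$: $p_3\ p_1$ | $l_1$: $s_1\ s_2\ s_3\ s_4$ | $p_1,p_2$ |
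| $s_2$: $p_4\ p_2$ | $l_2$: $s_4\ s_3\ s_2\ s_1$ | $p_3,p_4$ |
| $s_3$: $p_2\ p_4$ | | |
| $s_4$: $p_1\ p_3$ | | |

*Figure 1: An instance in which $\sqsubseteq$ differs from $\preceq$.*

There are four stable matchings:

| Matching | $s_1$ | $s_2$ | $s_3$ | $s_4$ | Group of $l_1$ | Group of $l_2$ |
|---|---|---|---|---|---|---|
| $M_1$ | $p_3$ | $p_4$ | $p_2$ | $p_1$ | $s_3,s_4$ | $s_2,s_1$ |
| $M_2$ | $p_3$ | $p_2$ | $p_4$ | $p_1$ | $s_2,s_4$ | $s_3,s_1$ |
| $M_3$ | $p_1$ | $p_4$ | $p_2$ | $p_3$ | $s_1,s_3$ | $s_4,s_2$ |
| $M_4$ | $p_1$ | $p_2$ | $p_4$ | $p_3$ | $s_1,s_2$ | $s_4,s_3$ |

Both lecturers prefer $M_3$ to $M_2$, and so do $s_2$ and $s_3$. Thus $M_2\sqsubseteq M_3$ but $M_2\not\preceq M_3$, contrary to [3, Corollary 3.1]. Also, $s_3\in M_3(l_1)\setminus M_2(l_1)$ prefers $M_3$, yet $l_1$ does not prefer $M_2$, contrary to [3, Lemma 3.2].

## 3. Structural Properties of Stable Matchings

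Proposition 3.1 is known [1, 2, 3, 12], and Lemma 3.2 is standard rotation theory (compare [14, 17]). We prove both so that nothing below depends on the statements just refuted. Lemma 3.3 then identifies what remains of the chain structure of HR.

**Proposition 3.1.** *Let $M,M'\in\mathcal M$.*

1. *The same students are assigned in $M$ and $M'$, and $|M(l)|=|M'(l)|$ for every $l$.*
2. *Both $M\wedge M'$ and $M\vee M'$ are stable matchings, so $(\mathcal M,\preceq)$ is a distributive lattice.*
3. *If $M\preceq M'$, then $M\sqsubseteq M'$.*
4. *If $M(l)=M'(l)$, then each student of this group has the same project in $M$ and $M'$.*

*Proof.* Given a set $F$ of acceptable pairs, let each lecturer scan the pairs of $F$ that involve their projects. The scan follows the lecturer's list, and takes the pairs of one student in that student's order. A pair is kept unless the pairs already kept fill its project or its lecturer. Let $C(F)$ be the set of kept pairs.

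This is the greedy algorithm in a direct sum of truncated partition matroids. Hence, for $F\subseteq F'$:

- **(G1)** $C(F')\cap F\subseteq C(F)$;
- **(G2)** in each initial segment of a lecturer's scanning order, $C(F')$ has at least as many pairs as $C(F)$.

For an assignment $A$, let $F(A)$ consist of $A$ and all pairs $(s,p)$ such that $s$ desires $p$ in $A$. Such a pair is never scanned after $(s,A(s))$ by the same lecturer. Conditions (B1) and (B2) therefore show that $A$ is a stable matching if and only if $C(F(A))=A$.

Put $F=F(M)$ and $F'=F(M')$. Then $F(M\vee M')=F\cup F'$ and $F(M\wedge M')=F\cap F'$. Let $(s,p)\in C(F\cup F')$, where without loss of generality $s$ weakly prefers $M'$. Then $(s,p)\in F$, so (G1) gives $(s,p)\in M$, and hence $(s,p)\in M\vee M'$. With (G2), this gives

$$|M|\le |C(F\cup F')|\le |M\vee M'|\le |M|,$$

and likewise for $M'$. Thus $M\vee M'$ is stable and assigns the same students as $M$ and $M'$. By (G2), no group is smaller in $M\vee M'$ than in $M$ or $M'$, so the group sizes agree.

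Next, (G1) gives $M\wedge M'\subseteq C(F\cap F')$, and (G2) gives $|C(F\cap F')|\le|M|=|M\wedge M'|$. So $M\wedge M'$ is stable. Coordinatewise minima and maxima distribute, which completes parts 1 and 2. Part 3 follows from (G2) and (1), since $M\preceq M'$ implies $F\subseteq F'$.

For part 4, suppose that $s$ is the best student of the group whose projects differ, and that she prefers $p=M(s)$. She desires $p$ in $M'$ and belongs to $M'(l)$, so (B1) holds. The $c_p$ students in $M'(p)$ are better than $s$, so they also hold $p$ in $M$. Together with $s$, they exceed its capacity. ∎

A subset of a poset is *closed* if it contains all predecessors of its elements. By Birkhoff's theorem [6], there are a finite poset $\Pi$ and a bijection $X\mapsto M_X$ from its closed subsets onto $\mathcal M$ such that $X\subseteq Y$ if and only if $M_X\preceq M_Y$. We call $\Pi$ the *rotation poset* and its elements *rotations*. We write ${\downarrow}\rho=\{\sigma:\sigma\le\rho\}$ and ${\uparrow}\rho=\{\sigma:\sigma\ge\rho\}$. For a vector $w$ indexed by $\Pi$, we write $w(X)=\sum_{\rho\in X}w(\rho)$.

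A function $f$ on $\mathcal M$ is *additive* if $f(M_X)=f(M_\emptyset)+w(X)$ for some vector $w$ of *increments*.

**Lemma 3.2.**

1. *Every function of one student's outcome is additive. In particular, the change caused by adding a rotation to a closed set does not depend on that set.*
2. *The rotations that move a given student form a chain.*
3. *The poset $\Pi$, and $M_X$ for any given $X$, can be computed in polynomial time.*

*Proof.* Such a function satisfies $f(M)+f(M')=f(M\wedge M')+f(M\vee M')$. If $\rho$ is maximal in $X$, apply this identity to the closed sets $X\setminus\{\rho\}$ and ${\downarrow}\rho$. It shows that $f(M_X)-f(M_{X\setminus\{\rho\}})$ depends only on $\rho$, which proves part 1.

If $\rho$ and $\sigma$ are incomparable, then either can be added to the closed set $X=({\downarrow}\rho\cup{\downarrow}\sigma)\setminus\{\rho,\sigma\}$. The meet of the two resulting matchings is $M_X$. So no student is worse off in both, which proves part 2.

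For part 3, we find the least stable matching in which a given student has a given project or worse. Start with the assignment $A$ that gives her this project and everyone else their first choice. While some pair of $A$ is outside $C(F(A))$, move its student one place down her list, or make her unassigned if the list is exhausted.

By (G1), every stable $M$ with $A\preceq M$ retains this property. If there is such an $M$, then at termination $A\subseteq C(F(A))$ and $|C(F(A))|\le|M|\le|A|$. So $A$ is the required stable matching.

By part 2, the stable matchings found in this way are $M_\emptyset$ and all the $M_{{\downarrow}\rho}$. Comparing them gives $\Pi$, and every $M_X$ is a join of some of them. ∎

**Lemma 3.3.** *The rotations that change the team of a given project form a chain. So do the rotations that change the load vector of a given lecturer.*

*Proof.* Let $M'$ arise from $M$ by adding one rotation. Suppose that a project $p\in P_l$ loses a student $y$. Then $y$ desires $p$ in $M'$, so $l$ prefers all of $M'(p)$ to $y$. Hence the worst student of $M(p)$ has moved. If $p$ is undersubscribed in $M'$, then (B2) holds, and the worst student of $M(l)$ has moved. This has three consequences.

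- If the load vector of $l$ changes, then some project of $l$ shrinks, so the worst student of $M(l)$ moves.
- If the team of $p$ changes and $p$ is full in $M$, then the worst student of $M(p)$ moves.
- If the team of $p$ changes and $p$ is undersubscribed in $M$, then either the load vector changes, or $p$ loses a student and stays undersubscribed. In both cases the worst student of $M(l)$ moves.

The student identified in each case does not depend on the rotation. Two incomparable rotations can be added to a common closed set. If both changed the same team, or the same load vector, they would move the same student, contrary to Lemma 3.2. ∎

## 4. Lecturers' Preferences Are Exactly the Admissible Relations

We first define the relations that appear in the characterisation, and show in Lemma 4.1 that no others occur. Lemmas 4.2 and 4.3 give the converse, by reading a lecturer's list as a closed walk in the space of weightings. Throughout, we identify a closed set $X$ with $M_X$.

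**Definition.** Let $\Pi$ be a finite poset and let $R\subseteq\Pi$. A *weighting of $R$* is a vector in $\mathbb Z_{\ge0}^{\Pi}$ that is positive exactly on $R$. It is *lexicographic* if its values on $R$ are $1,2,4,\dots,2^{|R|-1}$ in some order.

A relation $\sqsubseteq$ on the closed subsets of $\Pi$ is *$R$-admissible* if there is a finite set $W$ of weightings of $R$, at least one of them lexicographic, such that

$$X\sqsubseteq Y\iff w(X)\le w(Y)\ \text{ for all } w\in W.$$

If $\lambda$ is lexicographic and $X,Y$ differ on $R$, then $\lambda(X)\neq\lambda(Y)$. The set with the larger weight is the one that contains the heaviest element of $X\triangle Y$.

**Lemma 4.1.** *In any instance, let $R_l$ be the set of rotations that change the group of $l$. Then $\sqsubseteq_l$ is $R_l$-admissible, and every rotation lies in $R_l$ for at least two lecturers $l$.*

*Proof.* By parts 1 and 4 of Proposition 3.1, every rotation changes some group. A student who joins that group leaves another one. This proves the second assertion.

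Fix $l$ and put $R=R_l$. By Lemma 3.2, $N_{l,t}$ is additive. Its increment vector $v_t$ is integral, and is non-negative by part 3 of Proposition 3.1. A rotation $\rho$ lies in $R$ exactly when $v_t(\rho)>0$ for some $t$. Let $\tau(\rho)$ be the least such $t$.

The difference $N_{l,t}-N_{l,t-1}$ indicates whether the $t$-th student on the list is in the group. So every rotation with $\tau(\rho)=t$ moves that student, and these rotations form a chain. Choose a lexicographic weighting $\lambda$ of $R$ in which rotations with smaller $\tau$ are heavier.

Suppose that $X\sqsubseteq_lY$ and that $X,Y$ differ on $R$. Let $t$ be the least value of $\tau$ on $(X\triangle Y)\cap R$, and let $K$ be the subset where it is attained. No element of $X\setminus Y$ is comparable with an element of $Y\setminus X$, so the chain $K$ lies in just one of these two sets. Within $X\triangle Y$, the vector $v_t$ is positive exactly on $K$. Since $v_t(X)\le v_t(Y)$, we get $K\subseteq Y\setminus X$. The heaviest element of $X\triangle Y$ lies in $K$, so $\lambda(X)<\lambda(Y)$.

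Let $W$ consist of $\lambda$ and all the vectors $\lambda+2^{|R|}v_t$. If $X\sqsubseteq_lY$, then $w(X)\le w(Y)$ for all $w\in W$. Otherwise $v_t(X)\ge v_t(Y)+1$ for some $t$. The corresponding $w$ then has $w(X)>w(Y)$, because $\lambda(R)<2^{|R|}$. ∎

**Definition.** Let $e_\rho$ be the unit vector of $\rho$. A *tour on $R$* is a finite walk in $\mathbb Z_{\ge0}^{\Pi}$ from $0$ to $0$ whose steps have the form $\pm e_\rho$ with $\rho\in R$. It *defines* the relation in which $X\sqsubseteq Y$ when $z(X)\le z(Y)$ for every point $z$ visited.

The tour is *anchored* if there is a point $z^*$, positive on $R$, such that for each $\sigma\in R$ the tour at some time steps from $z^*$ to $z^*+e_\sigma$.

**Lemma 4.2.** *Let $R_1,\dots,R_k$ be non-empty subsets of a finite poset $\Pi$, and suppose that each $\rho\in\Pi$ lies in $k_\rho\ge2$ of them. Let $Z_i$ be a tour on $R_i$. Assume that:*

- *for each $\rho$, all tours $Z_i$ with $\rho\in R_i$ have the same number $m_\rho\ge1$ of steps $+e_\rho$;*
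- *either $\Pi$ is an antichain or all the tours are anchored.*

*Then there is an instance with lecturers $l_1,\dots,l_k$, unit project capacities and rotation poset $\Pi$, in which $Z_i$ defines $\sqsubseteq_{l_i}$. Each student is moved by exactly one rotation, and $\rho$ moves $k_\rho m_\rho$ students. If $\Pi$ is an antichain, each student lists two projects.*

*Proof.* **Projects and students.** For $\rho\in R_i$ and $1\le j\le m_\rho$, lecturer $l_i$ offers a project $p(\rho,i,j)$ of capacity 1. Each lecturer's capacity is the number of projects they offer. Thus (B2) implies (B1), and only (B1) matters.

Arrange the projects of each $\rho$ in a cycle, sorted first by $j$ and then by $i$. As $k_\rho\ge2$, consecutive projects have different lecturers. For each project $p$ of this cycle, create a *$\rho$-student* whose first choice is $p$ and whose last choice is the next project of the cycle. Each project is then the first choice of one student, its *old holder*, and the last choice of another, its *new holder*.

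**Lecturers' lists.** Write the list of $l_i$ from the top, following $Z_i$. At the $j$-th step $+e_\rho$, write the new holder of $p(\rho,i,j)$. At the $j$-th step $-e_\rho$, write its old holder. No student is written twice, since her two projects have different lecturers. The tour is non-negative, so the new holder of each project precedes the old holder.

**Precedence.** As in [15], we enforce each relation $\rho<\sigma$ by one extra list entry. Choose $i$ with $\rho\in R_i$, and let $z^*$ be the anchor of $Z_i$.

- If $\sigma\in R_i$, let $s$ be a $\sigma$-student written at a step from $z^*$ to $z^*+e_\sigma$.
- If $\sigma\notin R_i$, let $s$ be any $\sigma$-student. Insert her in the list of $l_i$ at the first visit to $z^*$, unless she has already been inserted there.

In both cases the part of the tour before $s$ ends at $z^*$. Since $z^*(\rho)>0$, there is a $j$ such that $s$ lies strictly between the new and old holders of $p(\rho,i,j)$. Add this project to the list of $s$, anywhere between her first and last choices.

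**Stable matchings.** For any $X\subseteq\Pi$, let $M_X$ give the $\rho$-students their last choices if $\rho\in X$, and their first choices otherwise. This is a matching. A student on her last choice is worse than the new holder of her first choice, so only extra entries can block. The entry added for $\rho<\sigma$ blocks exactly when $\sigma\in X$ and $\rho\notin X$. Hence $M_X$ is stable if and only if $X$ is closed.

Conversely, let $M$ be stable. It assigns every student, because $M_\emptyset$ does. For each $\rho$, the students belonging to elements of ${\downarrow}\rho$ list only projects belonging to elements of ${\downarrow}\rho$. There are equally many of each, so these students occupy all those projects. Thus $M$ uses no extra entry. If one student of a cycle has her last choice, then so does the next. Therefore $M=M_X$ for some $X$. Clearly $M_X\preceq M_Y$ if and only if $X\subseteq Y$.

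**Lecturers' preferences.** A student written at a step $+e_\rho$ of $Z_i$ belongs to $M_X(l_i)$ exactly when $\rho\in X$. A student written at a step $-e_\rho$ belongs to it exactly when $\rho\notin X$. An inserted student never belongs to it.

Consider a prefix of the list of $l_i$. Suppose that the corresponding part of the tour ends at $z$ and has $h$ negative steps. Then the prefix contains exactly $z(X)+h$ members of $M_X(l_i)$. By (1), $Z_i$ defines $\sqsubseteq_{l_i}$. ∎

**Lemma 4.3.** *Let $\sqsubseteq$ be $R$-admissible, with $R\ne\emptyset$. For every sufficiently large $m$, it is defined by an anchored tour on $R$ with exactly $m$ steps $+e_\rho$ for each $\rho\in R$.*

*Proof.* Let $W$ witness admissibility, and let $\lambda\in W$ be lexicographic. Call a vector $z$ *compatible* if $X\sqsubseteq Y$ implies $z(X)\le z(Y)$. Put

$$H=\max_{w\in W}w(R),\qquad z^*=H\lambda,\qquad B=z^*(R)+1.$$

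We build the tour in four stages, visiting only compatible points.

*Stage 1.* Walk from $0$ to $z^*$ by raising one coordinate after another to its final value, heaviest first. At each point, every coordinate is at least the sum of the lighter ones. If $X\sqsubseteq Y$ and the two sets differ on $R$, then the heaviest element of $X\triangle Y$ lies in $Y$. So all these points are compatible.

*Stage 2.* Every vector $z^*+jw+y$ with $w\in W$, $j\ge0$ and $0\le y\le w$ is compatible. Indeed, if $X\sqsubseteq Y$ and the two sets differ on $R$, then

$$z^*(Y)-z^*(X)\ge H\ge y(X)\qquad\text{and}\qquad w(Y)\ge w(X).$$

For each $w\in W$, walk through such points from $z^*$ to $z^*+Bw$ and back.

*Stage 3.* For each $\sigma\in R$, step from $z^*$ to $z^*+e_\sigma$ and back, until there have been $m$ steps $+e_\sigma$ in total. These points have the form considered in Stage 2. For large $m$ each detour is made at least once, so the tour is anchored.

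*Stage 4.* Retrace Stage 1 back to $0$.

If $X\not\sqsubseteq Y$, then some $w\in W$ has $w(X)\ge w(Y)+1$. The point $z=z^*+Bw$ of the tour then has $z(X)>z(Y)$. Hence the tour defines $\sqsubseteq$. ∎

We can now prove the characterisation.

**Theorem 4.4.** *Let $\Pi$ be a finite poset, and let $\sqsubseteq_1,\dots,\sqsubseteq_k$ be relations on its closed subsets. The following are equivalent.*

1. *There is a SPA-S instance with rotation poset $\Pi$ and lecturers $l_1,\dots,l_k$ in which $\sqsubseteq_{l_i}$ is $\sqsubseteq_i$ for every $i$.*
2. *There are sets $R_1,\dots,R_k\subseteq\Pi$ such that each $\sqsubseteq_i$ is $R_i$-admissible and each element of $\Pi$ lies in at least two of the sets.*

*When these conditions hold, the instance can be chosen with unit project capacities.*

*Proof.* Lemma 4.1 shows that the first statement implies the second. For the converse, apply Lemma 4.3 to every non-empty $R_i$ with a common value of $m$, and then apply Lemma 4.2. If $R_i$ is empty, give $l_i$ one project, listed only by a new student who lists nothing else. ∎

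The lexicographic condition is a real restriction. If a lecturer can compare every two stable matchings, then the lexicographic weighting alone determines that lecturer's preference. For example, no lecturer can order the subsets of three incomparable rotations by the weights $2,3,4$.

The instance may be exponentially large in $|\Pi|$, and this is unavoidable. A lexicographic order on $r$ incomparable rotations gives a chain of $2^r$ groups. The sum $\sum_tN_{l,t}$ strictly increases along this chain, so the length $n$ of the lecturer's list satisfies $2^r\le n^2+1$.

**Corollary 4.5.** *A relation on the closed subsets of a finite poset $\Pi$ is the lecturer dominance of some instance with rotation poset $\Pi$ if and only if it is $\Pi$-admissible. Two lecturers always suffice.*

*Proof.* For sufficiency, apply Theorem 4.4 to two copies of the relation.

For necessity, let $W_i$ witness that $\sqsubseteq_{l_i}$ is $R_i$-admissible, with lexicographic member $\lambda_i$. List $R_1$ by decreasing $\lambda_1$, then $R_2\setminus R_1$ by decreasing $\lambda_2$, and so on. Let $\lambda$ be the lexicographic weighting of $\Pi$ that decreases along this list.

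Suppose that $X\sqsubseteq Y$ and $X\neq Y$, and take the least $i$ for which $R_i$ meets $X\triangle Y$. The $\lambda$-heaviest element of $X\triangle Y$ is also its $\lambda_i$-heaviest element, so it lies in $Y$. Thus $\lambda(X)<\lambda(Y)$. As in Lemma 4.1, admissibility is now witnessed by $\lambda$ and the vectors $\lambda+2^{|\Pi|}w$ with $w\in\bigcup_iW_i$. ∎

**Corollary 4.6.** *Every finite poset $Q$ with a least and a greatest element is isomorphic to an interval of $(\mathcal M,\sqsubseteq)$ in some instance with two lecturers and $O(|Q|^2)$ students. In particular, $(\mathcal M,\sqsubseteq)$ need not be a lattice.*

*Proof.* Let $\Pi$ be the antichain on the elements of $Q$, and list these elements so that larger elements of $Q$ come first. Apply Lemma 4.2 with the following tour for both lecturers. Add the unit vectors in the listed order, reaching the all-ones vector $\mathbf 1$. For each $a\in Q$, add the unit vectors of the elements $b\ge_Q a$ in the listed order, and retrace these steps. Finally retrace the way to $0$.

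Every point of the tour is an order-preserving function on $Q$. So $a\le_Q b$ implies $\{a\}\sqsubseteq\{b\}$. The farthest point of the detour for $a$ gives the converse. The point $\mathbf 1$ shows that any set lying between two singletons is a singleton. Hence the interval between the singletons of the least and greatest elements is a copy of $Q$. ∎

### 4.1. Example

Let $\Pi=\{\rho,\sigma_1,\dots,\sigma_r\}$ be an antichain, and give two lecturers the tour

$$+e_\rho,\ +e_{\sigma_1},\ -e_{\sigma_1},\ \dots,\ +e_{\sigma_r},\ -e_{\sigma_r},\ -e_\rho .$$

For $r=1$, Lemma 4.2 produces the instance of Figure 1. In general there are $2r+2$ students, and the non-zero points of the tour are $e_\rho$ and the $e_\rho+e_{\sigma_i}$. Both lecturers therefore prefer $M_{\{\rho\}}$ to $M_{\{\sigma_1,\dots,\sigma_r\}}$, and so do all but two of the students.

## 5. The Number of Groups of a Lecturer

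We now determine how many different groups a lecturer can have. Lemma 5.1 gives the upper bound, and Lemma 5.2 gives the instances that attain it.

**Lemma 5.1.** *Let $\mathcal N\subseteq\mathcal M$ be non-empty and closed under $\wedge$ and $\vee$, and let $l$ be a lecturer whose groups have size $g$. Suppose that $g+a$ students occur in the groups $M(l)$ with $M\in\mathcal N$. Call a project of $l$ active if its team is not constant on $\mathcal N$, and suppose that $b$ projects are active. Then $l$ has at most $\binom{a+b}{b}$ different groups in $\mathcal N$.*

*Proof.* We use induction on $a+b$. If $a=0$ or $b=0$, there is only one group. Otherwise, let $x$ be the worst student, according to $l$, who holds an active project in some member of $\mathcal N$. Put

$$\mathcal N_0=\{M\in\mathcal N:x\notin M(l)\},\qquad \mathcal N_1=\{M\in\mathcal N:x\in M(l)\}.$$

Both sets are closed under $\wedge$ and $\vee$. Student $x$ occurs in no group of $l$ in $\mathcal N_0$, so by induction there are at most $\binom{a+b-1}{b}$ such groups.

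Let $M$ be the least element of $\mathcal N_1$, and let $p=M(x)$. Then $p$ is active, since otherwise $x$ would hold $p$ throughout $\mathcal N$. We claim that $M'(p)=M(p)$ for every $M'\in\mathcal N_1$.

Suppose that a project $p'\in P_l$ loses a student $y\in M(p')\setminus M'(p')$. Then $p'$ is active, so $l$ does not prefer $x$ to $y$. Since $M\preceq M'$, student $y$ desires $p'$ in $M'$. Condition (B2) fails because $x\in M'(l)$, so (B1) holds. Therefore

$$p'\text{ is full in }M'\quad\text{and}\quad x\notin M'(p'). \tag{2}$$

By the first part of (2), no project of $l$ is smaller in $M'$ than in $M$. The group sizes agree, so the load vectors agree. Hence every project of $l$ whose team changes loses a student. By the second part of (2), the team of the project $M'(x)$ is unchanged. So that project is $p$, which proves the claim.

Thus at most $b-1$ projects are active on $\mathcal N_1$. By induction, $l$ has at most $\binom{a+b-1}{b-1}$ groups there. Pascal's identity completes the proof. ∎

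**Lemma 5.2.** *For $1\le m<n$, there is an instance with $n$ students, two lecturers, complete lists and unit project capacities in which $l_1$ offers $m$ projects, $l_2$ offers $n-m$ projects, and every set of $m$ students is the group of $l_1$ in some stable matching.*

*Proof.* The students are $1,\dots,n$. Lecturer $l_1$ offers $a_1,\dots,a_m$, has capacity $m$, and prefers larger numbers. Lecturer $l_2$ offers $b_1,\dots,b_{n-m}$, has capacity $n-m$, and prefers smaller numbers. Student $t$ ranks the projects by decreasing score, where $a_i$ scores $2i-1$ and $b_j$ scores $2(t-j)$. These scores are distinct.

Given a set $T$ of $m$ students, assign its $i$-th smallest member to $a_i$. Assign the $j$-th smallest student outside $T$ to $b_j$. Fix a student $t$, and put

$$\alpha=|\{1,\dots,t\}\cap T|,\qquad \beta=|\{1,\dots,t-1\}\setminus T|.$$

If $t\in T$, she holds $a_\alpha$, whose score is $2\alpha-1=2(t-\beta)-1$. If $t\notin T$, she holds $b_{\beta+1}$, whose score is $2\alpha=2(t-\beta)-2$.

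In either case, she desires $a_i$ only if $i>\alpha$, and then the holder of $a_i$ is larger than $t$. She desires $b_j$ only if $j\le\beta$, and then the holder of $b_j$ is smaller than $t$. So (B1) holds for every desired project, and the matching is stable. ∎

**Theorem 5.3.** *Suppose that a lecturer ranks $n$ students, offers $q$ projects, and supervises $g\ge1$ students in each stable matching. Put $m=\min(q,g)$. Then the lecturer has at most*

$$\binom{n-g+m}{m}$$

*different groups across all stable matchings. The bound is attained for all $n\ge g\ge1$ and $q\ge1$.*

*Proof.* If $q\le g$, apply Lemma 5.1 to $\mathcal M$, where $a\le n-g$ and $b\le q$. If $q>g$, the bound is the trivial one, $\binom ng$.

Sharpness is immediate for $n=g$. For $n>g$, take the instance of Lemma 5.2 with $n-g+m$ students and $m$ projects for $l_1$. Add $g-m$ students who accept only $a_1$, put them at the top of the list of $l_1$, and raise the capacities of $a_1$ and $l_1$ by $g-m$. Give $l_1$ a further $q-m$ projects of capacity 1 that nobody accepts. Extend each matching of Lemma 5.2 by assigning the new students to $a_1$. Condition (B1) still holds for every desired project, so all $\binom{n-g+m}{m}$ matchings are stable. ∎

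**Corollary 5.4.** *For $n\ge2$, the maximum number of stable matchings in a SPA-S instance with $n$ students and two lecturers is $\binom{n}{\lfloor n/2\rfloor}$. The same number is the maximum over SM instances of size $n$ in which the women have at most two distinct preference lists.*

*Proof.* By Proposition 3.1, the group of $l_1$ has a fixed size. It determines the group of $l_2$, and hence the matching. This gives the upper bound, and Lemma 5.2 attains it.

For the second statement, regard women with a common list as the unit-capacity projects of one lecturer, whose capacity is their number. The two notions of stability then agree, and the instances of Lemma 5.2 have this form. ∎

## 6. Algorithmic Consequences

We first use Lemma 3.3 to optimise over teams and load vectors, extending to SPA-S the use of chains in [10, 23]. We then consider questions about lecturer dominance.

**Theorem 6.1.** *Suppose that each project has a cost depending on its team, and each lecturer has a cost depending on their load vector. If these costs are rational and computable in polynomial time, then a stable matching of minimum total cost can be found in polynomial time.*

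*Proof.* By Lemma 3.3, each cost at $M_X$ depends only on $X\cap K$ for some chain $K$. This intersection is an initial segment of $K$, so the cost is additive, by telescoping along $K$. Hence the total cost is additive.

Its increment at $\rho$ is the difference between its values at ${\downarrow}\rho$ and at ${\downarrow}\rho\setminus\{\rho\}$, which we can compute by Lemma 3.2. Finally, a minimum-weight closed subset of a weighted poset can be found by one minimum cut computation [16, 21]. ∎

For example, one can decide whether some stable matching gives every non-empty project a prescribed minimum size, or find a stable matching that uses the fewest projects. In HR these questions are settled by inspecting a single stable matching, but in SPA-S the project sizes can vary.

**Theorem 6.2.**

1. *If at most one lecturer offers more than one project, then $\sqsubseteq$ equals $\preceq$.*
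2. *Whether $\sqsubseteq$ equals $\preceq$ in a given instance can be decided in polynomial time.*
3. *Given a stable matching $M$ and an integer $h$, it is NP-complete to decide whether there is a stable matching $M'$ with $M\sqsubseteq M'$ that at least $h$ students prefer to $M$. This holds even with two lecturers, unit project capacities and student lists of length two.*

*Proof.* For part 1, let $X\sqsubseteq Y$. If $l$ offers one project, then $R_l$ is a chain by Lemma 3.3. The sets $X\cap R_l$ and $Y\cap R_l$ are initial segments of it, so admissibility gives $X\cap R_l\subseteq Y\cap R_l$. By Lemma 4.1, every rotation lies in $R_l$ for such a lecturer. Hence $X\subseteq Y$.

For part 2, the orders differ exactly when there are closed sets $X\sqsubseteq Y$ and a rotation $\rho\in X\setminus Y$. In that case

$${\downarrow}\rho\ \subseteq\ X\ \sqsubseteq\ Y\ \subseteq\ \Pi\setminus{\uparrow}\rho .$$

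Since inclusion implies $\sqsubseteq$, the orders differ if and only if ${\downarrow}\rho\sqsubseteq\Pi\setminus{\uparrow}\rho$ for some $\rho$. This can be tested using Lemma 3.2 and (1).

For part 3, membership in NP is clear. We reduce from Independent Set on a graph $G=(V,E)$. Let $\Pi$ be the antichain on $V\cup\{\rho\}$, and apply Lemma 4.2 with the following tour for both lecturers.

- Begin with $+e_\rho$.
- For each edge $uv$, take the steps $+e_u,+e_v,-e_v,-e_u$.
- For each vertex $v$, repeat $+e_v,-e_v$ until there have been exactly $|V|$ steps $+e_v$.
- End with $-e_\rho$.

The non-zero points are $e_\rho$, all $e_\rho+e_v$ with $v\in V$, and all $e_\rho+e_u+e_v$ with $uv\in E$. So $V\sqsubseteq Y$ holds exactly when $Y=V$, or when $\rho\in Y$ and $V\setminus Y$ is independent in $G$.

Exactly $2|V|\cdot|V\setminus Y|$ students prefer $M_Y$ to $M_V$. With $M=M_V$ and $h=2|V|r$, the answer is therefore yes if and only if $G$ has an independent set of size $r$. ∎

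## 7. Conclusion and Open Problems

We have characterised the preferences that the lecturers of a SPA-S instance can have over its stable matchings, and found the largest possible number of groups for one lecturer. The chain structure of HR persists for teams and load vectors. It fails for groups, and the opposition between the two sides can fail as soon as two lecturers offer two projects each.

Three questions remain open. First, our construction may give a lecturer many projects: which admissible relations arise when each lecturer offers at most $q$? Second, what is the maximum number of stable matchings with $n$ students and three lecturers? Third, how hard is it to decide whether lecturer dominance is a lattice in a given instance?

## References

[1] D. J. Abraham, R. W. Irving, D. F. Manlove, Two algorithms for the Student-Project Allocation problem, *J. Discrete Algorithms* 5 (2007).

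[2] A. Alkan, A class of multipartner matching markets with a strong lattice structure, *Economic Theory* 19 (2002).

[3] P. Ayegba, S. Olaosebikan, D. Manlove, Structural aspects of the Student Project Allocation problem, arXiv:2501.18343.

[4] P. Ayegba, S. Olaosebikan, D. Manlove, Meta-rotations in the Student Project Allocation problem, arXiv:2505.13428.

[5] N. Bhatnagar, S. Greenberg, D. Randall, Sampling stable marriages: why spouse-swapping won't work, *Proc. SODA* (2008).

[6] G. Birkhoff, Rings of sets, *Duke Math. J.* 3 (1937).

[7] C. Blair, Every finite distributive lattice is a set of stable matchings, *J. Combin. Theory Ser. A* 37 (1984).

[8] C. Blair, The lattice structure of the set of stable matchings with multiple partners, *Math. Oper. Res.* 13 (1988).

[9] C. T. Cheng, W. Rosenbaum, Stable matchings with restricted preferences: structure and complexity, *ACM Trans. Econ. Comput.* 10 (2022).

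[10] G. Csáji, Z. Sun, Maximally diverse stable matchings: optimizing arbitrary institutional objectives, arXiv:2604.27823.

[11] C. En, Y. Faenza, All finite lattices are stable matching lattices, arXiv:2504.17916.

[12] T. Fleiner, A fixed-point approach to stable matchings and some applications, *Math. Oper. Res.* 28 (2003).

[13] D. Gale, L. S. Shapley, College admissions and the stability of marriage, *Amer. Math. Monthly* 69 (1962).

[14] D. Gusfield, R. W. Irving, *The Stable Marriage Problem: Structure and Algorithms*, MIT Press, 1989.

[15] R. W. Irving, P. Leather, The complexity of counting stable marriages, *SIAM J. Comput.* 15 (1986).

[16] R. W. Irving, P. Leather, D. Gusfield, An efficient algorithm for the "optimal" stable marriage, *J. ACM* 34 (1987).

[17] A. V. Karzanov, Stable matchings, choice functions, and linear orders, arXiv:2408.17067.

[18] K. Kawarabayashi, H. Wada, M. Yoneda, A sub-$3^n$ upper bound on the number of stable matchings, arXiv:2611.06604.

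[19] D. E. Knuth, *Mariages stables*, Les Presses de l'Université de Montréal, 1976.

[20] J. Li, A note on Roth's consensus property of many-to-one matching, *Math. Oper. Res.* 38 (2013).

[21] J.-C. Picard, Maximal closure of a graph and applications to combinatorial problems, *Management Sci.* 22 (1976).

[22] A. E. Roth, M. Sotomayor, The college admissions problem revisited, *Econometrica* 57 (1989).

[23] Y. Sheng, Y. Yokoi, Stable matchings with minimum utility gap, arXiv:2607.07160.
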